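# Optimal Rates for Bilevel Optimization via Thinned Without-Replacement Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Huang analyzed bilevel optimization along example orders whose averages over $k$ consecutive examples have squared error at most $C^2k^{-\alpha}$. Their method finds an $\epsilon$-stationary point with $O(C^{2/\alpha}\epsilon^{-2-2/\alpha})$ oracle calls, which is $\epsilon^{-3}$ in the best case $\alpha=2$. Under the same hypotheses we reduce the cost to $O(C^{1/\alpha}\epsilon^{-2-1/\alpha})$, that is, to $\epsilon^{-5/2}$, and prove a matching lower bound for all randomized algorithms. Our method moves forward through the given order and evaluates a random subset of its positions. We show that skipping positions is necessary for any improvement, although with one more Lipschitz derivative the rate $\epsilon^{-5/2}$ is attained deterministically without skipping. For conditional bilevel problems we improve the rate from $\epsilon^{-4}$ to $\epsilon^{-3}$ up to logarithms, even when skipped positions are charged.

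## 1 Introduction

Many learning tasks, among them hyper-parameter selection and data re-weighting, tune one variable through the solution of a second problem. They take the form

$$
\min_{x\in\mathbb R^p}h(x):=f(x,y_x),\qquad y_x=\arg\min_{y\in\mathbb R^d}g(x,y),\tag{1}
$$

where $f$ averages $f(\cdot,\cdot;\xi)$ over $m$ examples and $g$ averages $g(\cdot,\cdot;\zeta)$ over $n$ examples. Put $N=m+n$. We seek an $\epsilon$-stationary point, meaning $\mathbb E\|\nabla h(\hat x)\|^2\le\epsilon^2$.

Two techniques improve on the $\epsilon^{-4}$ cost of plain stochastic methods. Variance reduction with independent samples costs about $\min\{\epsilon^{-3},N+\sqrt N\epsilon^{-2}\}$ [5–7]. Alternatively, one can choose the order of the examples well. If every $k$ consecutive examples estimate the derivatives with error $Ck^{-\alpha/2}$, the algorithm WiOR-BO of Li and Huang [1, Theorem 4.6] costs $O(k\epsilon^{-2})$ with $k=(C/\epsilon)^{2/\alpha}$. On large datasets both techniques stop at $\epsilon^{-3}$. This leads to the question: *how many oracle calls does a well-ordered bilevel problem require?*

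**Table 1.** Oracle calls for $\alpha=2$, small $\epsilon$ and constant variance.

| Setting | Algorithm | Sampling | Calls |
|---|---|---|---|
| B.O. | MRBO, VRBO [5] | independent | $\tilde O(\epsilon^{-3})$ |
| | SRBA, SPABA [6, 7] | independent | $O(N+\sqrt N\epsilon^{-2})$ |
| | WiOR-BO [1] | ordered | $O(C\epsilon^{-3})$ |
| | **Thin-BO** | ordered | $O(\sqrt C\epsilon^{-5/2})$ |
| | **Lower bound** | any | $\Omega(\sqrt C\epsilon^{-5/2})$ |
| Cond. B.O. | RT-MLMC [10] | independent | $\tilde O(\epsilon^{-4})$ |
| | WiOR-CBO [1] | ordered | $\tilde O(C^2\epsilon^{-4})$ |
| | **Thin-CBO** | ordered | $\tilde O(C\epsilon^{-3})$ |
| | **Lower bound** | one outer pass | $\Omega(C\epsilon^{-3})$ |

Our **contributions** are as follows.

1. **Thin-BO** attains the error bound of [1, Theorem 4.6] in expectation, with the factor $k$ in the cost replaced by $\sqrt k$. Up to a constant, it advances no further along the order than WiOR-BO.
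2. We prove that the number of calls and the length of order used are both optimal. With one more Lipschitz derivative, we also obtain the optimal rate for methods that evaluate every position.
3. For conditional problems, **Thin-CBO** replaces the factor $k^2$ in [1, Theorem 4.8] by $k\log^2k$.

Thin-BO is polynomially faster than all the earlier bilevel methods in Table 1 when $\epsilon\ll C\ll\min\{1/\epsilon,N\epsilon\}$. For $C=N^q$, as in [1], this range is nonempty when $q<1/2$. It includes the case $q=0$ behind their headline rate. For plain random reshuffling, where $q=1/2$, we improve on [1] but not on [5–7].

**Notations.** A *constant* depends only on the smoothness and convexity parameters. The letter $c$ denotes a constant that may change between occurrences. The symbols $O,\Omega,\Theta$ hide constants and the initial gap $\Delta$, and $\tilde O$ also hides logarithms. We write $[P]=\{1,\dots,P\}$.

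## 2 Related Works

**Bilevel Optimization.** The nonconvex-strongly-convex setting was analyzed in [2], and the single-loop update we use comes from [3, 4]. Variance-reduced methods appear in [5–7]. Recent work improves the condition-number dependence and removes Hessian-vector products, while keeping the rate $\sqrt N\epsilon^{-2}$ [8, 9]. The conditional problem was studied in [10].

**Sample-selection.** Lu, Meng and De Sa [11] introduced the average gradient error as a measure of the quality of an order, and GraB [12] reduces it by herding. Li and Huang [1], the closest work to ours, brought this measure to bilevel problems.

**Variance reduction and lower bounds.** Our estimator adds gradient differences as in SARAH [14], nested as in [15] and arranged in a binary tree as in [16, 17]. Here the tree serves to control the bias of the order. The conditional method uses the randomized truncation of Rhee and Glynn [18], which was applied to inner solvers in [10, 19].

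Our hard objective is a version of the chain of Peng, Tang and Jia [22], who built on [20] to prove an $\Omega(\sqrt N\epsilon^{-2})$ bound for individually smooth sums. The deviation of their components grows with the length of the chain. We confine it to the active link, an idea from [21], and encode the links so that the error of every window is controlled.

## 3 Thinned Without-Replacement Sampling in Bilevel Optimization

The hyper-gradient of (1) is $\nabla h(x)=\nabla_xf-\nabla_{xy}g\,u_x$ with $u_x=(\nabla_{y^2}g)^{-1}\nabla_yf$, all evaluated at $(x,y_x)$ [2]. The assumptions of Section 4 give $\|u_x\|\le\iota:=C_f/\mu$. Let $Z=\{z=(x,y,u):\|u\|\le\iota\}$, and let $\mathcal P_\iota$ be the projection onto the ball of radius $\iota$.

We are given an arbitrarily long order $(\xi_\tau,\zeta_\tau)_{\tau\ge1}$, such as a concatenation of permutations. Define

$$
V_\tau(z)=\big(\nabla_xf-\nabla_{xy}g\,u,\ \ \nabla_yg,\ \ \nabla_{y^2}g\,u-\nabla_yf\big),
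$$

with derivatives taken at $(x,y)$ on the examples $\xi_\tau,\zeta_\tau$. Let $V$ be the same field for the full objectives. Superscripts $x,y,u$ denote the three blocks.

A *call* is one evaluation of some $V_\tau$, which is the work of one WiOR-BO step. An algorithm is *forward-only* if the positions it calls are nondecreasing. Its *reach* is the last position it calls. The order may be random or adaptive, but it may not anticipate the algorithm's random choices. In particular, the contents of a window are fixed before we sample from it.

Fix a depth $J$. The *level* of step $t\ge0$ is $j(t)=\max\{j\le J:2^j\text{ divides }t\}$. Steps of level $J$ are *roots*. Every other step has the *parent* $t^-=t-2^{j(t)}$, whose level is higher.

**Algorithm 1 (Thin-BO).** Input: $z_0\in Z$, integers $T,J$, step size $\eta$, and integers $1\le b_j\le w_j$ for $j\le J$. For $t=0,\dots,T-1$, with $j=j(t)$:

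1. Let $W_t$ be the next $w_j$ positions. Draw a uniform subset $B_t\subseteq W_t$ of size $b_j$.
2. Set
$$
v_t=\begin{cases}\frac1{b_j}\sum_{\tau\in B_t}V_\tau(z_t),&j=J,\\[2pt] v_{t^-}+\frac1{b_j}\sum_{\tau\in B_t}\big(V_\tau(z_t)-V_\tau(z_{t^-})\big),&j<J.\end{cases}
$$
3. Set $x_{t+1}=x_t-\eta v_t^x$, $\ y_{t+1}=y_t-v_t^y/L$ and $u_{t+1}=\mathcal P_\iota(u_t-v_t^u/L)$.

Return a uniformly chosen point among $x_0,\dots,x_{T-1}$.

Each window contributes a bias that need not shrink with $\|z_t-z_{t^-}\|$. The usual recursion, with $t^-=t-1$, would add about $\sqrt k$ such biases between roots. The tree adds at most one per level. High levels are rare, so they can have longer windows, and the biases then form a geometric series.

### 3.1 Conditional Bilevel Optimization

Here each outer example $\xi$ has its own inner dataset, inner order and inner objective $g^\xi$, with minimizer $y_x^\xi$. The objective $h$ is the average of $h(x;\xi)=f(x,y_x^\xi;\xi)$.

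For fixed $(x,\xi)$, consider the following inner solver, started at $(y,u)=(y^0,0)$. Phase $\ell=0,1,\dots$ makes $n_0=\lceil 2(L/\mu)\ln4\rceil$ updates of $(y,u)$ as in line 3. Each update uses the average field over the next $2^\ell$ inner positions. The phase then outputs $H_\ell$, the $x$-block of the average field over $2^\ell$ further positions.

Given $\sigma>0$, let $\ell_0$ be the least $\ell\ge0$ with $C2^{-\alpha\ell/2}\le\sigma$. Independently draw an integer $I\ge0$ with $\Pr(I\ge i)=p_i:=2^{-i(1+\alpha)/2}$, and put

$$
H(x,\xi,\sigma)=H_{\ell_0}+\sum_{i=1}^I\frac{H_{\ell_0+i}-H_{\ell_0+i-1}}{p_i}.\tag{2}
$$

**Algorithm 2 (Thin-CBO).** Run Algorithm 1 on $x$ alone. At level $j$, replace each evaluation of $V_\tau$ at a point $x$ by a fresh draw of $H(x,\xi_\tau,\sigma_j)$.

### 3.2 MiniMax and Compositional Optimization Problems

For smooth nonconvex-strongly-concave minimax problems, delete $u$ and use the field $(\nabla_xf,-\nabla_yf)$. For $h(x)=f(r(x))$, where the components of $f,r$ and their derivatives are Lipschitz, use $(\nabla r(x)u,\ y-r(x),\ u-\nabla f(y))$. Both fields are Lipschitz and have contracting inner updates. The proof of Theorem 1 therefore applies whenever their window errors satisfy (5) below.

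## 4 Theoretical Analysis

Our assumptions are those of [1].

**Assumption 1.** Each $f(\cdot,\cdot;\xi)$ is $L$-smooth and satisfies $\|\nabla_yf\|\le C_f$. Also $\inf h>-\infty$.

**Assumption 2.** Each $g(\cdot,\cdot;\zeta)$ is twice differentiable, $L$-smooth and $\mu$-strongly convex in $y$. Its derivatives $\nabla_{xy}g$ and $\nabla_{y^2}g$ are $L_{xy}$- and $L_{y^2}$-Lipschitz.

**Assumption 3.** There are $\alpha\in[1,2]$ and $C>0$ such that, for every position $s$ and every $k\ge1$, the iterate $(x,y)$ held at position $s$ satisfies

$$
\Big\|\frac1k\sum_{\tau=s}^{s+k-1}\nabla f(x,y;\xi_\tau)-\nabla f(x,y)\Big\|^2\le C^2k^{-\alpha},
$$

and likewise for $\nabla g$ and $\nabla^2g$. We call the order *uniform* if this holds at every $(x,y)$.

**Assumption 4.** For every example, $\nabla f$, $\nabla g$ and $\nabla^2g$ differ from their averages by at most $A$ everywhere.

Algorithm 1 holds $z_t$ throughout $W_t$. Assumption 3 says nothing about an old window at a new iterate, so one cannot simply run a finite-sum method on a single stored window.

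The constant $C$ can be independent of $N$. In an $r$-dimensional normed space, vectors of norm at most $A$ with zero sum can be ordered so that all partial sums have norm at most $rA$ [13]. Suppose Assumption 4 holds and the centered derivatives, as functions of $(x,y)$, span an $r$-dimensional space. Cycling through such an ordering then gives a uniform order with $\alpha=2$ and $C=2rA$. As in [1], we do not count the cost of constructing the order. This matters for GraB, which needs the gradients of all examples.

**Bilevel Optimization.** Let $\Delta\ge h(x_0)-\inf h+\|y_0-y_{x_0}\|^2+\|u_0-u_{x_0}\|^2$. For integers $1\le b\le k$, set $J=\lceil\log_4b\rceil$, $w_J=k$, $b_J=b$, and

$$
w_j=\lceil k2^{3j/4}\rceil,\qquad b_j=\min\big\{w_j,\lceil\beta4^j2^{(J-j)/2}\rceil\big\}\qquad(j<J).\tag{3}
$$

**Theorem 1.** *Under Assumptions 1–3 there are constants $\eta,\beta,c$ such that Algorithm 1 with $b=k$ satisfies*

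$$
\frac1T\sum_{t<T}\mathbb E\|\nabla h(x_t)\|^2\le c\Big(\frac\Delta T+C^2k^{-\alpha}\Big).\tag{4}
$$

*If Assumption 4 also holds, any $b\le k$ is allowed, with $cA^2/b$ added to the right side. In both cases the algorithm is forward-only, makes $O(b+T\sqrt b)$ calls and has reach at most $14kT$.*

WiOR-BO uses $kT$ calls to obtain the right side of (4). For $\epsilon\le\min\{C,1/C\}$, take $T=\Theta(\epsilon^{-2})$ and $b=k=\Theta((C/\epsilon)^{2/\alpha})$. Theorem 1 then gives an $\epsilon$-stationary point with

$$
O\big(C^{1/\alpha}\epsilon^{-2-1/\alpha}\big)\ \text{ calls}.
$$

Under Assumption 4, with $\epsilon\le A$, a smaller $b$ gives $O(\epsilon^{-2}\min\{(C/\epsilon)^{1/\alpha},A/\epsilon\})$.

The next result applies when skipping an example costs as much as evaluating it. It uses the extra smoothness assumed in [3, 6].

**Theorem 2.** *Let Assumptions 1–3 hold with a uniform order, and let $\nabla^2f(\cdot;\xi)$ and $\nabla^3g(\cdot;\zeta)$ be Lipschitz, with moduli regarded as constants. For $\epsilon\le\min\{1,C\}$, Algorithm 1 with suitable $J$ and $b_j=w_j$ deterministically attains $\frac1T\sum_{t<T}\|\nabla h(x_t)\|^2\le\epsilon^2$. Its calls and reach are both $O(\epsilon^{-2}+C^{2/\alpha}\epsilon^{-3/2-2/\alpha})$.*

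**Conditional Bilevel Optimization.** We use the following hypotheses from [1, Theorem 4.8].

**Assumption 5.** Assumptions 1–2 hold. Each inner order satisfies Assumption 3 for $\nabla g^\xi$ and $\nabla^2g^\xi$, and the outer order satisfies it for $\nabla h(x;\xi_\tau)$. Every inner solve starts with $\|y^0-y_x^\xi\|^2\le\Delta_y$.

**Theorem 3.** *Let Assumption 5 hold with $\alpha\in(1,2]$ and $C\ge1$, and let constants depend also on $\alpha$ and $\Delta_y$. Take $J=\lceil\log_4k\rceil$, the windows $w_j$ above, and*

$$
b_j=\min\{w_j,(J+1)4^j\},\qquad\sigma_j^2=\frac{C^2k^{-\alpha}b_j}{J+1}\qquad(j\le J).
$$

*For a constant $\eta$, Algorithm 2 satisfies (4). It makes $O(k(T+\sqrt k)\log^2(2k))$ calls in expectation and has outer reach at most $14kT$.*

For $\epsilon\le1/C$ the cost is $\tilde O(C^{2/\alpha}\epsilon^{-2-2/\alpha})$, against $\tilde O(C^{4/\alpha}\epsilon^{-2-4/\alpha})$ in [1]. This bound dominates the reach, so it remains valid if skipped positions are charged.

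**Lower Bounds.** Here a call may return all derivatives of one outer and one inner example at any point. We consider randomized algorithms that return an $\epsilon$-stationary point on every instance with a uniform order, in every dimension. Their expected number of calls is assumed bounded over these instances.

**Theorem 4.** *Fix positive problem constants and $\Delta>0$. Put $k=(C/\epsilon)^{2/\alpha}$ and $b=\min\{k,(A/\epsilon)^2\}$. If $\epsilon/\min\{A,C,1/A\}$ is small enough, the following hold in the worst case.*

*(a) Under Assumptions 1–4, every algorithm makes $\Omega(\sqrt b\,\epsilon^{-2})$ expected calls, even with unrestricted access to the examples.*

*(b) Under Assumptions 1–4, every forward-only algorithm has reach $\Omega(k\epsilon^{-2})$. With the extra smoothness of Theorem 2, its reach is $\Omega(k\epsilon^{-3/2})$.*

*(c) Under Assumption 5, every algorithm that is forward-only in the outer order, with outer reach bounded independently of the instance, makes $\Omega(k\epsilon^{-2})$ expected calls.*

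Thus Thin-BO is optimal in calls and in reach simultaneously. Part (b) also shows that, under the assumptions of [1], their rate is optimal for forward-only methods that evaluate every position.

## 5 Conclusion

Under the average gradient error assumption, the optimal accuracy exponent for bilevel optimization is $2+1/\alpha$, and a forward-only method attains it. For conditional problems with $\alpha>1$ we obtained the exponent $2+2/\alpha$, which is optimal for a single pass over the outer examples. We have not optimized the dependence on the condition number, and our conditional lower bound does not cover methods that revisit outer examples.

## References

[1] J. Li, H. Huang. Provably faster algorithms for bilevel optimization via without-replacement sampling. NeurIPS 2024.

[2] S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246.

[3] M. Dagréou, P. Ablin, S. Vaiter, T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. NeurIPS 2022.

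[4] J. Li, B. Gu, H. Huang. A fully single loop algorithm for bilevel optimization without Hessian inverse. AAAI 2022.

[5] J. Yang, K. Ji, Y. Liang. Provably faster algorithms for bilevel optimization. NeurIPS 2021.

[6] M. Dagréou, T. Moreau, S. Vaiter, P. Ablin. A lower bound and a near-optimal algorithm for bilevel empirical risk minimization. AISTATS 2024.

[7] T. Chu, D. Xu, W. Yao, J. Zhang. SPABA: A single-loop and probabilistic stochastic bilevel algorithm achieving optimal sample complexity. ICML 2024.

[8] Q. Zhou, S. Niu. Accelerating finite-sum bilevel optimization with fully first-order oracles. arXiv:2610.24538.

[9] J. Ying, G. Wu, Y. Liao. Surrogate tracking for single-loop Hessian-free bilevel optimization. arXiv:2612.27908.

[10] Y. Hu, J. Wang, Y. Xie, A. Krause, D. Kuhn. Contextual stochastic bilevel optimization. NeurIPS 2023.

[11] Y. Lu, S. Y. Meng, C. De Sa. A general analysis of example-selection for stochastic gradient descent. ICLR 2022.

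[12] Y. Lu, W. Guo, C. De Sa. GraB: Finding provably better data permutations than random reshuffling. NeurIPS 2022.

[13] V. Grinberg, S. Sevast'yanov. Value of the Steinitz constant. Funct. Anal. Appl. 14, 1980.

[14] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML 2017.

[15] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS 2018.

[16] H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. ICML 2021.

[17] R. Arora et al. Faster rates of convergence to stationary points in differentially private optimization. ICML 2023.

[18] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Oper. Res. 63, 2015.

[19] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. NeurIPS 2021.

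[20] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program. 184, 2020.

[21] Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Math. Program. 199, 2023.

[22] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

## Appendix A: Proof for Theorems

### A.1 Proof for Bilevel Optimization Problems

The fields $V_\tau$ and $V$ are $\Lambda$-Lipschitz on $Z$, with $\Lambda=4L+\iota(L_{xy}+L_{y^2})$. For an interval $W$ of positions, put $E_W=|W|^{-1}\sum_{\tau\in W}V_\tau-V$. Since $(\nabla_{xy}g\,u,\nabla_{y^2}g\,u)=\nabla^2g\cdot(0,u)$, Assumption 3 gives

$$
\|E_W(z)\|\le\bar C|W|^{-\alpha/2},\qquad\bar C=(2+\iota)C,\tag{5}
$$

whenever $z$ is held at the first position of $W$.

The point $z^*(x)=(x,y_x,u_x)$ satisfies $V(z^*(x))=(\nabla h(x),0,0)$. Strong convexity gives

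$$
\begin{aligned}
\mu\|y_x-y_{x'}\|&\le\|\nabla_yg(x,y_{x'})\|\le\Lambda\|x-x'\|,\\
\mu\|u_x-u_{x'}\|&\le\|V^u(x,y_x,u_{x'})\|\le\Lambda\|(x,y_x)-(x',y_{x'})\|.
\end{aligned}
$$

Hence $z^*$ is $c$-Lipschitz, and $h$ is $\bar L$-smooth for a constant $\bar L$. Define

$$
R(z)=\frac{2\Lambda}\mu\|y-y_x\|+\|u-u_x\|\ \ge\ \|z-z^*(x)\|,\qquad\varrho=1-\frac\mu{2L}.
$$

**Lemma A.1.** *Let $z\in Z$, $v=V(z)+e$, $y^+=y-v^y/L$ and $u^+=\mathcal P_\iota(u-v^u/L)$. Then $R(x,y^+,u^+)\le\varrho R(z)+c\|e\|$.*

*Proof.* We have $\mu I\preceq\nabla_{y^2}g\preceq LI$ and $V^u(x,y_x,u)=\nabla_{y^2}g(x,y_x)(u-u_x)$. The projection is nonexpansive and fixes $u_x$. Therefore

$$
\begin{aligned}
\|y^+-y_x\|&\le(1-\mu/L)\|y-y_x\|+\|e\|/L,\\
\|u^+-u_x\|&\le(1-\mu/L)\|u-u_x\|+(\Lambda/L)\|y-y_x\|+\|e\|/L.
\end{aligned}
$$

Add $2\Lambda/\mu$ times the first line to the second. ∎

Write $e_t=v_t-V(z_t)$ and, with sums over $t<T$,

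$$
\mathcal G=\sum\|\nabla h(x_t)\|^2,\quad\mathcal E=\sum\|e_t\|^2,\quad\mathcal X=\sum\|x_{t+1}-x_t\|^2,\quad\mathcal D=\sum\|z_{t+1}-z_t\|^2.
$$

**Lemma A.2.** *There are constants $\eta$ and $M$ such that $\mathcal G+\mathcal D\le M(\Delta+\mathcal E)$ on every run.*

*Proof.* For $\eta\le1/(2\bar L)$, smoothness gives

$$
h(x_{t+1})\le h(x_t)-\frac\eta2\|\nabla h(x_t)\|^2-\frac{\|x_{t+1}-x_t\|^2}{4\eta}+\frac\eta2\|v_t^x-\nabla h(x_t)\|^2.
$$

Summing over $t$ yields

$$
\mathcal G+\frac{\mathcal X}{2\eta^2}\le\frac{2\Delta}\eta+\sum_{t<T}\|v_t^x-\nabla h(x_t)\|^2.\tag{6}
$$

Let $R_t=R(z_t)$. Lemma A.1 and the Lipschitz property of $z^*$ give $R_{t+1}\le\varrho R_t+c(\|e_t\|+\|x_{t+1}-x_t\|)$. Square this using $(\varrho a+a')^2\le\varrho a^2+a'^2/(1-\varrho)$ and sum, to get $\sum_{t\le T}R_t^2\le c(\Delta+\mathcal E+\mathcal X)$. Moreover,

$$
\|v_t^x-\nabla h(x_t)\|\le\|e_t\|+\Lambda R_t,\qquad\|z_{t+1}-z_t\|\le R_t+R_{t+1}+c\|x_{t+1}-x_t\|.
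$$

Thus $\mathcal G+\mathcal D+\mathcal X/(2\eta^2)\le2\Delta/\eta+c_1(\Delta+\mathcal E+\mathcal X)$, with $c_1$ independent of $\eta$. Take $\eta=\min\{1/(2\bar L),(2c_1)^{-1/2}\}$. ∎

Let $\mathcal C(t)$ consist of $t$ and its successive parents up to a root. It contains at most one step of each level. Let $\delta_r$ be the average over $B_r$ in line 2, minus the corresponding average over $W_r$. Put $\phi_r=E_{W_r}(z_r)$ for a root, and $\phi_r=E_{W_r}(z_r)-E_{W_r}(z_{r^-})$ otherwise. Unrolling line 2 gives

$$
e_t=\sum_{r\in\mathcal C(t)}\phi_r+\sum_{r\in\mathcal C(t)}\delta_r.\tag{7}
$$

**Lemma A.3.** *For each $j<J$,*

$$
\sum_{t<T}\ \sum_{r\in\mathcal C(t):\,j(r)=j}\|z_r-z_{r^-}\|^2\le4^j\mathcal D.
$$

*Proof.* Passing to a parent deletes the lowest nonzero binary digit. So a step $r$ of level $j$ lies in $\mathcal C(t)$ only if $r\le t<r+2^j$. By Cauchy–Schwarz, $\|z_r-z_{r^-}\|^2\le2^j\sum_{r^-\le i<r}\|z_{i+1}-z_i\|^2$. The intervals $[r^-,r)$ of one level are disjoint. ∎

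**Lemma A.4.** *With the windows of Theorem 1, the reach is at most $14kT$, and $\|\sum_{r\in\mathcal C(t)}\phi_r\|\le60\bar Ck^{-\alpha/2}$ for every $t$.*

*Proof.* We use $w_j\le2k2^{3j/4}$ and $\sum_{j\ge0}2^{-j/4}<6.3$. At most $T/2^j$ steps have level $j<J$, so the reach is at most $kT+12.6kT$.

Let $r$ have level $j<J$. By (5), $\|E_{W_r}(z_r)\|\le\bar Ck^{-\alpha/2}2^{-j/4}$.

For the parent, note that $z_{r^-}$ is held at the last position $s$ of $W_{r^-}$. The steps $r^-+1,\dots,r$ have levels at most $j$, and at most $2^{j-i}$ of them have level $i$. Hence there are at most $14k2^j$ positions from $s$ to the end of $W_r$. A sum over $W_r$ is the difference of two sums starting at $s$. Applying (5) to both, and using $0\le1-\alpha/2\le1/2$, gives

$$
\|E_{W_r}(z_{r^-})\|\le\frac{2\bar C(14k2^j)^{1-\alpha/2}}{k2^{3j/4}}\le8\bar Ck^{-\alpha/2}2^{-j/4}.
$$

The root contributes at most $\bar Ck^{-\alpha/2}$, and $1+9\cdot6.3<60$. ∎

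**Proof of Theorem 1.** The mean of $b'$ vectors drawn without replacement is unbiased. Its variance is at most $a^2/b'$ if the population lies in a ball of radius $a$, and is zero if the whole population is drawn. So, given the past and the contents of $W_r$, the vector $\delta_r$ has mean zero. At level $j<J$, its conditional second moment is at most

$$
\frac{\Lambda^2\,2^{-(J-j)/2}}{\beta4^j}\|z_r-z_{r^-}\|^2.
$$

At a root it is at most $\nu$, where $\nu=0$ if $b=k$ and $\nu=(2+\iota)^2A^2/b$ otherwise.

The $\delta_r$ are martingale differences, so they are orthogonal in $L^2$. Combining (7), Lemmas A.3–A.4 and $\sum_{i\ge1}2^{-i/2}<3$ gives

$$
\mathbb E\mathcal E\le7200\,T\bar C^2k^{-\alpha}+2T\nu+\frac{6\Lambda^2}\beta\,\mathbb E\mathcal D.
$$

All expectations are finite because there are finitely many possible runs. Take $\beta=\max\{1,6M\Lambda^2\}$. The last term is then absorbed by the left side of Lemma A.2, which proves the error bound.

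Since $\sqrt b\le2^J\le2\sqrt b$, the number of calls is at most

$$
b\lceil T/2^J\rceil+\sum_{j<J}\frac{2b_jT}{2^j}\le b+T\sqrt b+4\beta T2^J\sum_{j<J}2^{-(J-j)/2}=O(b+T\sqrt b).
$$

The reach is bounded by Lemma A.4. ∎

**Proof of Theorem 2.** On the larger set $\{\|u\|\le\iota+1\}$, the map $E_W$ has a $c$-Lipschitz Jacobian. By uniformity it also has norm at most $cC|W|^{-\alpha/2}$ there. Let $\theta\in(0,1]$ and $|W|\ge(C/\theta^2)^{2/\alpha}$. For $z\in Z$ and a unit vector $a$, Taylor's theorem gives

$$
\theta\|DE_W(z)a\|\le\|E_W(z+\theta a)\|+\|E_W(z)\|+c\theta^2\le c_2\theta^2.
$$

So $E_W$ is $c_2\theta$-Lipschitz on the convex set $Z$.

Choose $2^J\in[\epsilon^{-1/2},2\epsilon^{-1/2})$ and $w_J=k$. For $j<J$, put $\theta_j=\beta^{-1}2^{-j}2^{-(J-j)/4}$ and $w_j=\lceil(C/\theta_j^2)^{2/\alpha}\rceil$. With $b_j=w_j$, every $\delta_r$ vanishes. By (7), Minkowski's inequality and Lemma A.3,

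$$
\sqrt{\mathcal E}\le\sqrt T\,\bar Ck^{-\alpha/2}+c_2\sum_{j<J}\theta_j2^j\sqrt{\mathcal D}\le\sqrt T\,\bar Ck^{-\alpha/2}+\frac{6c_2}\beta\sqrt{\mathcal D}.
$$

For $\beta^2=\max\{1,72Mc_2^2\}$, Lemma A.2 gives (4) without expectation. Take $T=\Theta(\epsilon^{-2})$ and $k=\Theta((C/\epsilon)^{2/\alpha})$. Then $w_j\le1+ck2^{-3(J-j)/\alpha}$. Since $3/\alpha\ge3/2$, calls and reach are at most

$$
k\lceil T/2^J\rceil+2T\sum_{j<J}2^{-j}w_j=O(k+T+kT2^{-J})=O(\epsilon^{-2}+k\epsilon^{-3/2}).\qquad∎
$$

### A.2 Proof for Conditional Bilevel Optimization Problems

For fixed $\xi$ we have an instance of (1) with one outer example. So Lemma A.1 applies, and $h(\cdot;\xi)$ is $\bar L$-smooth.

**Lemma A.5.** *The estimator (2) has mean $\nabla h(x;\xi)$, variance at most $c\sigma^2$, and expected cost at most $c(1+(C/\sigma)^{2/\alpha})$.*

*Proof.* Let $R^{(\ell)}$ be the value of $R$ after phase $\ell$, with initial value $R^{(-1)}\le c$. Since $\varrho^{n_0}\le1/4$, Lemma A.1 and (5) give

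$$
R^{(\ell)}\le R^{(\ell-1)}/4+cC2^{-\alpha\ell/2}.
$$

As $2^{\alpha/2}\le2$ and $C\ge1$, induction gives $R^{(\ell)}\le cC2^{-\alpha\ell/2}$. Using (5) again,

$$
\|H_\ell-\nabla h(x;\xi)\|\le\bar C2^{-\alpha\ell/2}+\Lambda R^{(\ell)}\le cC2^{-\alpha\ell/2}.
$$

The term $\mathbf 1\{I\ge i\}(H_{\ell_0+i}-H_{\ell_0+i-1})/p_i$ therefore has $L^2$ norm at most $c\sigma2^{-\alpha i/2}p_i^{-1/2}=c\sigma2^{-i(\alpha-1)/4}$. The series converges in $L^2$, its mean telescopes to $\nabla h(x;\xi)$, and the variance bound follows.

Running phases $0,\dots,\ell$ costs at most $c2^\ell$. The expected cost is thus at most $c2^{\ell_0}\sum_ip_i2^i\le c2^{\ell_0}$. Finally, $2^{\ell_0}\le\max\{1,2(C/\sigma)^{2/\alpha}\}$. ∎

**Proof of Theorem 3.** Use the notation of A.1 with $z=x$, $V_\tau=\nabla h(\cdot;\xi_\tau)$ and $\bar C=C$. Include the errors of the estimates $H$ in $\delta_r$. Identity (7) and Lemmas A.3–A.4 are unchanged.

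By Lemma A.5, the $\delta_r$ are still martingale differences. At level $j$, the conditional second moment of $\delta_r$ is at most

$$
\frac{\bar L^2\|x_r-x_{r^-}\|^2}{(J+1)4^j}+\frac{c\sigma_j^2}{b_j}.
$$

The first term is absent at roots, since $b_J=w_J$. All second moments are finite by induction on $t$. Because $\sum_{j\le J}\sigma_j^2/b_j=C^2k^{-\alpha}$, we obtain

$$
\mathbb E\mathcal E\le cTC^2k^{-\alpha}+2\bar L^2\,\mathbb E\mathcal X.
$$

Inequality (6) with $\eta=1/(2\bar L)$ now gives (4).

A step of level $j$ has expected cost at most

$$
c\big(b_j+k(J+1)^{1/\alpha}b_j^{1-1/\alpha}\big)\le c(J+1)\big(4^j+k4^{j(1-1/\alpha)}\big)\le c(J+1)k2^j,
$$

using $\alpha\le2$ and $2^j\le2\sqrt k$. There are at most $T/2^j+1$ such steps. Summing over $j$ proves the cost bound. ∎

### A.3 Proof for the Lower Bounds

**Construction.** Fix integers $S,P,d_0$, with $P$ divisible by $64$. In this subsection $x=(x_1,\dots,x_S)$, where each *stage* $x_t$ consists of $P$ coordinate blocks of dimension $d_0$. Independently for all $t,i$, draw $\omega_{t,i}$ uniformly from the unit sphere of block $i$ of stage $t$. The vector $\bar\omega_t=P^{-1/2}\sum_i\omega_{t,i}$ has unit norm.

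Let $\rho(w)=w/\sqrt{1+\|w\|^2}$. Its derivatives up to order three are bounded independently of the dimension, since each directional derivative can be computed in a plane. Fix a smooth nondecreasing function $\vartheta$ equal to $0$ on $(-\infty,1/4]$ and to $\pi/2$ on $[1/2,\infty)$. Put

$$
a=\sin^2\vartheta,\qquad s_t=\langle\bar\omega_t,\rho(x_t)\rangle,\qquad a_t=a(s_t),\qquad a_0=1.
$$

For vectors $\gamma=(\gamma_1,\dots,\gamma_S)$, define

$$
F(x)=\frac{\|x\|^2}2-\sum_{t=1}^Sa_{t-1}(1+s_t),\qquad
\Phi[\gamma](x)=\sum_{t=1}^S\Big(a_{t-1}\prod_{r=t}^S(1-a_r)\Big)\langle\gamma_t,\rho(x_t)\rangle.
$$

The component of *type* $i\in[P]$ is

$$
F_i=F+\Phi[\bar\omega]-\sqrt P\,\Phi[\omega_{\cdot,i}].
$$

Since $\Phi$ is linear in $\gamma$, the $F_i$ average to $F$.

**Lemma A.6.** *The following hold with absolute constants $c,c_0>0$.*

*(i) $F(0)-\inf F\le2S$, and $\|\nabla F(x)\|\ge c_0$ whenever $s_S<1/2$.*

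*(ii) $\Phi[\gamma]$ and its first three derivatives are bounded by $c\max_t\|\gamma_t\|$.*

*(iii) The second and third derivatives of $F_i$ are bounded by $c\sqrt P$. For $I\subseteq[P]$, we have $\|\sum_{i\in I}(\nabla F_i-\nabla F)\|\le c\sqrt{P|I|}$ everywhere.*

*Proof.* (i) We have $F(0)=-1$ and $F\ge-2S$. Let $t$ be the first stage with $s_t<1/2$, so that $a_{t-1}=1$. Then $\nabla_{x_t}F=x_t-\chi\nabla s_t$ for some $\chi\in[1,1+2\sup a']$.

The norm of this vector is a continuous function of $\chi$, $\|x_t\|$ and $\langle\bar\omega_t,x_t\rangle$ alone, and it is at least $\|x_t\|-\chi$. By compactness, it suffices to show that it cannot vanish when $s_t\le1/2$.

If it vanishes, then $x_t=\theta\bar\omega_t$ with $\theta=\chi(1+\theta^2)^{-3/2}>0$. But $s_t\le1/2$ gives $\theta\le1/\sqrt3<(3/4)^{3/2}\le\chi(1+\theta^2)^{-3/2}$, a contradiction.

(ii) Let $\varsigma_1,\dots,\varsigma_S$ be independent uniform signs. Consider the unit vector

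$$
\psi(\theta)=\exp\Big(\mathrm i\sum_t\theta_t\varsigma_t\Big)=\prod_t(\cos\theta_t+\mathrm i\varsigma_t\sin\theta_t)\in L^2(\{\pm1\}^S).
$$

Its $r$-th derivative in a direction $w$ has norm $(\mathbb E\langle w,\varsigma\rangle^{2r})^{1/2}\le\sqrt{15}\|w\|^r$ for $r\le3$. Substitute $\theta_t=\vartheta(s_t)$. This substitution acts on each stage separately, so its first three derivatives are bounded by absolute constants. The same is then true of $\psi$ as a function of $x$.

Let $\Pi_t$ project onto the span of the monomials $\prod_{r\in U}\varsigma_r$ with $\max(U\cup\{0\})=t-1$. Expanding the product gives $\|\Pi_t\psi\|^2=a_{t-1}\prod_{r\ge t}(1-a_r)$. Hence

$$
\Phi[\gamma]=\Big\langle\psi,\ \Big(\sum_t\langle\gamma_t,\rho(x_t)\rangle\Pi_t\Big)\psi\Big\rangle.
$$

The $\Pi_t$ have mutually orthogonal ranges. So the middle operator and its first three derivatives have norm at most $c\max_t\|\gamma_t\|$. The product rule proves (ii).

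(iii) Each term of the sum in $F$ involves at most two adjacent stages. For $r=2,3$ this gives $|D^rF[w,\dots,w]|\le c\sum_t\|w_t\|^r\le c\|w\|^r$. Both claims now follow from (ii) and the identity

$$
\Big\||I|\bar\omega_t-\sqrt P\sum_{i\in I}\omega_{t,i}\Big\|^2=|I|(P-|I|).\qquad∎
$$

**Disclosure.** We compare the true oracle with a simulated one. The simulator keeps a current stage $t^*$, initially $1$. On a call to $F_i$ it discloses $\omega_{t^*,i}$, and it answers using the formula for $F_i$ with $a_t$ set to zero for all $t\ge t^*$. Once $P/64$ vectors of the current stage are disclosed, it *completes* that stage: it discloses the remaining vectors and increases $t^*$ by one.

These answers depend only on disclosed vectors. Indeed, the terms with $t>t^*$ vanish, and the term $-a_{t^*-1}s_{t^*}$ of $F$ cancels against $\Phi[\bar\omega]$.

**Lemma A.7.** *Suppose an algorithm makes at most $Q/4$ expected calls on each instance. Suppose also that no $Q$ calls obeying its access restrictions can complete all $S$ stages. For large $d_0$, its output satisfies $\|\nabla F(\hat x)\|\ge c_0$ with probability at least $1/2$.*

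*Proof.* Run the simulation for at most $Q$ calls, stopping if an access restriction would be violated. Call a query or output *harmless* if

$$
|\langle\omega_{t,i},\rho(x_t)\rangle|\le\frac1{16\sqrt P}
$$

for every vector that is undisclosed when the point is chosen. Given the simulated history, these vectors are still independent and uniform. Each inequality therefore fails with probability at most $256P/d_0$, by Chebyshev's inequality. For large $d_0$, a union bound shows that all points are harmless with probability at least $3/4$.

At a harmless point, $s_t\le1/8+1/16<1/4$ for all $t\ge t^*$. The corresponding $a_t$ vanish in a neighborhood, so the simulated answer is the true one. By induction the two runs agree for the first $Q$ calls.

By Markov's inequality, the true run ends within $Q$ calls with probability at least $3/4$. On both events the output is harmless and $t^*\le S$. Thus $s_S<1/4$, and Lemma A.6(i) applies. ∎

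**Proof of Theorem 4.** Let $\epsilon'=2\epsilon/c_0$. For a length scale $\lambda$, use the outer examples $\epsilon'\lambda F_i(x/\lambda)$ with $S=\lfloor\Delta/(2\epsilon'\lambda)\rfloor$, and start at the origin. In (a) and (b), take $g=\mu y^2/2$. The initial gap is then at most $\Delta$. Unless stated otherwise, take $\lambda=c\sqrt P\epsilon'/L$ with $c$ large, so that the examples are $L$-smooth.

Whenever Lemma A.7 applies, $\mathbb E\|\nabla h(\hat x)\|^2\ge2\epsilon^2$ on average over instances, so the algorithm fails on some instance.

(a) Use one example of each type, in cyclic order. Complete cycles have zero total error. By Lemma A.6(iii), the summed error of $l$ consecutive examples is at most

$$
c\epsilon\sqrt{P\min\{l,P\}}\le c\epsilon P^{\alpha/2}l^{1-\alpha/2}.\tag{8}
$$

So the order is uniform and Assumption 4 holds, provided $P=\Theta(b)$ has a small enough constant. The condition on $\epsilon$ permits $P\ge64$. Since $\sqrt P\epsilon^2\le A\epsilon$, it also gives $S=\Theta(\epsilon^{-2}/\sqrt P)\ge2$. Completing all stages takes at least $SP/64=\Omega(\sqrt b\,\epsilon^{-2})$ calls. Apply Lemma A.7 with $Q=SP/64-1$.

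(b) Take $P=192$. List $r$ consecutive copies of each type, and repeat this list cyclically. The summed error of $l$ consecutive examples is at most

$$
c\epsilon\min\{l,Pr\}\le c\epsilon r^{\alpha/2}l^{1-\alpha/2}.
$$

So $r=\Theta(k)$ is admissible, and Assumption 4 holds because each deviation is $O(\epsilon)$.

Completing a stage requires calls to three distinct types, during which a forward-only algorithm advances by more than $r$ positions. Reach at most $Sr$ therefore cannot complete all stages, whatever $Q$ is. Here $S=\Theta(\epsilon^{-2})$.

For the smoother class, take $\lambda=c\sqrt{\epsilon'}$ with $c$ large. Lemma A.6(iii) then bounds both the second and third derivatives as required, and $S=\Theta(\epsilon^{-3/2})$.

(c) Keep $P=192$. Let $m$ be a multiple of $P$ exceeding the algorithm's reach, and assign the types $i(\xi)$ cyclically. Let $n$ be a multiple of $64$. For each $\xi$ and $j\in[n]$, draw an independent uniform unit vector $\omega'_{\xi,j}$ in its own $d_0$-dimensional block of $y$. Put $\bar\omega'_\xi=n^{-1/2}\sum_j\omega'_{\xi,j}$, and define

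$$
\begin{aligned}
g(x,y;\zeta_{\xi,j})&=\frac\mu2\big\|y-\lambda\sqrt n\,\omega'_{\xi,j}\big\|^2,\\
f(x,y;\xi)&=\epsilon'\lambda\Big(F+\Phi[\bar\omega]-a\big(\langle\bar\omega'_\xi,\rho(y/\lambda)\rangle\big)\sqrt P\,\Phi[\omega_{\cdot,i(\xi)}]\Big)(x/\lambda).
\end{aligned}
$$

Then $y_x^\xi=\lambda\bar\omega'_\xi$. Since $a(1/\sqrt2)=1$, we get $h(x;\xi)=\epsilon'\lambda F_{i(\xi)}(x/\lambda)$.

By Lemma A.6, $f$ is $L$-smooth, and $\|\nabla_yf\|$ and $\|y_x^\xi\|$ are $O(\epsilon)$. Outer windows have summed error $O(\epsilon)$. The cyclic inner orders satisfy (8) with $n$ in place of $P$. So Assumption 5 holds with uniform orders, $y^0=0$ and a suitable $n=\Theta(k)$.

Extend the simulator as follows. An inner call discloses its vector $\omega'_{\xi,j}$. Once $n/64$ vectors of $\xi$ are disclosed, all are disclosed and $\xi$ becomes *open*. An outer call to an open example is treated as before. An outer call to any other example discloses nothing, and the factor $a(\langle\bar\omega'_\xi,\cdot\rangle)$ is also set to zero in its answer.

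Require harmless points to satisfy, in addition, $|\langle\omega'_{\xi,j},\rho(y/\lambda)\rangle|\le1/(16\sqrt n)$ for all undisclosed vectors. For an example that is not open, the argument of that factor is then at most $3/16$, so the simulated answer is exact. The proof of Lemma A.7 applies with these extra events in the union bound.

Completing a stage now requires outer calls to three open examples at distinct positions. The algorithm is forward-only, so at most one of these positions was used in an earlier stage. Distinct positions within its reach are distinct examples. Completing all stages therefore opens at least $2S$ examples, which takes at least $2Sn/64=\Omega(k\epsilon^{-2})$ calls. ∎
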